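# An All-or-Nothing Tolerance Threshold for Fair Bandits with Overlapping Exposure Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

An exposure contract promises overlapping groups of arms a minimum number of pulls in every block. Suppose the contract can be honored exactly, and the learner is compared only with schedules that honor it exactly. We ask by how many pulls the learner must be allowed to miss a floor in order to learn. If each arm lies in at most $t$ groups, the answer is $\Theta(\sqrt t)$, the order of the Beck–Fiala discrepancy, and the transition is all-or-nothing. With tolerance $11\sqrt t$, an optimistic policy has regret at most $11\sqrt{KT}$ for $K$ arms, $T$ rounds, and any sequence of floors. With tolerance $\sqrt t/2000$, for every large fixed $t$, there are noiseless instances with $O_t((\log T)^{1+8/t})$ arms on which an exactly fair schedule earns at least $(1-2^{-t/40})T$, while no learner can guarantee more than $2^{-t/40}T$. These instances have no integrality gap. The lower bound also withstands $K/\mathrm{polylog}\,T$ extra rounds, whereas $K$ extra rounds remove it.

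## 1 Introduction

Platforms often promise minimum exposure to categories of items, and the categories overlap: one recommendation counts toward a genre, a region, and a supplier. Shihab, Mondal, and Sharma (2026) model these promises as group floors that must hold inside each block of a stochastic bandit. They treat fairness as rounding. If every arm lies in at most $t$ groups, Beck–Fiala rounding converts a fractional plan into pulls while changing each group total by less than $t$.

In that account, discrepancy is a cost of planning fractionally. One would expect it to vanish when an optimal plan is already integral. This suggests a question about learning:

> If exactly fair schedules exist, by how many pulls must a learner be allowed to miss the floors in order to compete with the best of them?

We show that the learner needs the full worst-case discrepancy, up to a constant factor. Above a threshold of order $\sqrt t$, the floors cost nothing in minimax regret. Below it, the learner can lose almost the entire reward, even when the horizon is nearly exponential in the number of arms. The reason is that pulls cannot be undone. If every nearly fair schedule touches only a few of the candidate arms, the learner cannot search the candidates, however long the block is.

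Arranging this at bounded degree is the main difficulty. A tolerant learner can break any single equation between pull counts. It can also underfill many groups slightly and spend the freed rounds in one place, because floors are one-sided. Our construction answers both. Hadamard groups placed on an expander force the *average* count of a large set of arms to be nearly an integer. Chains of these sets act as binary switches, and $\beta$ switches confine the learner to one of $2^\beta$ candidates, apart from a few probes.

The lower bound is the main contribution. The upper bound combines known rounding and index techniques with a telescoping argument that avoids any loss per block. We have not optimized constants, and the lower bound is asymptotic in $t$.

## 2 Related Work

The closest work is Shihab et al. (2026), whose model we use. Their one-shot planner raises each floor by $t$, reserves $2K$ rounds per block, and has regret $\widetilde O(KB+T/\sqrt B)$ over $B$ equal blocks. Their plan-sampling rule reaches $\widetilde O(\sqrt{KT})$ plus a term linear in $B$, under a descent condition. Section 6 determines how much slack and reserve are needed. An additive tolerance for per-arm floors appears in Patil et al. (2021). Celis and Vishnoi (2017) constrain the sampling distribution, and Agrawal and Devanur (2014) use optimistic plans to approach a convex constraint on average. Hosseini et al. (2026) study how exact sliding-window constraints restrict exploration in linear bandits.

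Beck and Fiala (1981) proved that set systems of degree $t$ have discrepancy $O(t)$ and conjectured $O(\sqrt t)$. After the advances of Banaszczyk (1998) and Bansal and Jiang (2025), Guo, Fang, and Lu (2026) proved the stronger Komlós conjecture; see also Karingula and Lovett (2026). We pass from colorings to roundings by the binary method of Lovász, Spencer, and Vesztergombi (1986), pairing coordinates to preserve the total as in Doerr (2006). Our index is a monotone version of MOSS (Audibert and Bubeck 2009).

Hadamard systems give the classical $\Omega(\sqrt t)$ discrepancy bound (Spencer 1985). That bound says that some fractional plans cannot be rounded, which does not address instances with an exactly fair optimum. Nearer to our result is Charikar, Newman, and Nikolov (2011), who use Hadamard amplification to show that distinguishing discrepancy zero from $\Omega(\sqrt n)$ is NP-hard. Our obstruction is informational and applies to computationally unbounded learners. Local tests on an expander come from Tanner codes (Tanner 1981; Sipser and Spielman 1996), and enforcing agreement at bounded degree follows Papadimitriou and Yannakakis (1991).

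## 3 Problem Setup and the Tolerance Threshold

There are $K$ arms. Arm $i$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_i$, independently of the other arms. A group system $\mathcal G$ is a family of sets of arms. It has *degree* at most $t$ if no arm lies in more than $t$ groups. We write $x(g)=\sum_{i\in g}x_i$. All proofs are in Appendix B.

The $T$ rounds are split into blocks of lengths $H_1,\dots,H_B$. Block $b$ has floors $f_{b,g}$, fixed in advance and revealed no later than the start of the block. Its fractional plans form the polytope
$$
P_b=\Big\{y\in\mathbb R^K_{\ge0}:\ \sum_i y_i=H_b,\ \ y(g)\ge f_{b,g}\ \text{ for all }g\in\mathcal G\Big\}.
$$
An instance is *satisfiable* if every $P_b$ contains an integer point. The two benchmarks are
$$
\mathrm{OPT}^{\rm int}=\sum_b\max_{y\in P_b\cap\mathbb Z^K}\langle\mu,y\rangle
\ \le\
\mathrm{OPT}^{\rm frac}=\sum_b\max_{y\in P_b}\langle\mu,y\rangle .
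$$
The value of a run is $V=\sum_i\mu_iN_i$, where $N_i$ is the total number of pulls of arm $i$.

**Definition 1 (Tolerance).** A count vector $x\in\mathbb Z_{\ge0}^K$ for block $b$ is *$v$-fair* if $x(g)\ge f_{b,g}-v$ for every group. A policy is $v$-fair if its counts are $v$-fair in every block of every run.

**Definition 2 (Threshold).** Tolerance $v$ *suffices at degree $t$* if there are constants $A,\gamma>0$ such that every satisfiable instance of degree at most $t$ has a $v$-fair policy with
$$
\mathrm{OPT}^{\rm int}-\mathbb E V\le AK^AT^{1-\gamma}
$$
for all reward distributions. Let $v^\star(t)$ be the infimum of the tolerances that suffice.

This is a weak requirement. The constants may depend on $t$, and the policy may know all floors in advance.

**Theorem 1 (Tolerance threshold).** For all sufficiently large $t$,
$$
\sqrt t/2000\ \le\ v^\star(t)\ \le\ 11\sqrt t .
$$

The next two sections give stronger forms of both inequalities.

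## 4 Learning Above the Threshold

We use the following result of Guo, Fang, and Lu (2026, Theorem 1.1): for any finite family of real vectors $a_j$ with $\|a_j\|_2\le1$, there are signs $\sigma_j$ with $\|\sum_j\sigma_ja_j\|_\infty<3\sqrt{2\pi}$.

**Lemma 2 (Rounding with budget and objective).** Let $\mathcal G$ have degree at most $t$. Let $x\in\mathbb R_{\ge0}^K$ have an integer sum, and let $U\in\mathbb R^K$. There is a vector $n$ with $n_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ such that
$$
\sum_in_i=\sum_ix_i,\qquad \langle U,n\rangle\ge\langle U,x\rangle,\qquad |n(g)-x(g)|\le11\sqrt t\quad(g\in\mathcal G).
$$

### 4.1 The Paced-MOSS Algorithm and Its Guarantee

Let $s=T/K$, let $\log_+=\max\{\log,0\}$, and let $\widehat\mu_{i,j}$ be the mean of the first $j$ rewards of arm $i$. The index of arm $i$ after $j$ observations is
$$
U_i(0)=1,\qquad U_i(j)=\min\Big\{U_i(j-1),\ \widehat\mu_{i,j}+\sqrt{\log_+(s/j)/j}\Big\}.
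$$
Below, $U$ denotes the vector of current indices.

**Algorithm 1 (Paced-MOSS, block $b$).**

1. Set $X=0\in\mathbb R^K$.
2. Repeat $H_b$ times: choose $y\in P_b$ maximizing $\langle U,y\rangle$, and add $y/H_b$ to $X$. Pull once each arm for which $\lfloor X_i\rfloor$ has increased, and update $U$.
3. Apply Lemma 2 to $X$ and the current $U$, obtaining $n$. Pull once each arm with $n_i>\lfloor X_i\rfloor$.

The final $X$ is an average of points of $P_b$, so it lies in $P_b$. The pulls made in step 2 are compatible with every rounding of $X$. The next lemma charges rounding only for decreases in the indices, which total at most one per arm over the whole horizon.

**Lemma 3 (Telescoping bound).** Let $\underline U_i=\inf_jU_i(j)$. On every run, and for all plans $y_b^\star\in P_b$,
$$
\sum_b\langle\underline U,y^\star_b\rangle\ \le\ K+\sum_i\sum_{j=0}^{N_i-1}U_i(j).
$$

**Theorem 4 (Optimal regret above the threshold).** If $\mathcal G$ has degree at most $t$ and every $P_b$ is nonempty, then Paced-MOSS is $11\sqrt t$-fair and
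$$
\mathrm{OPT}^{\rm frac}-\mathbb EV\le11\sqrt{KT}.
$$

The rate is optimal, since regret $\Omega(\sqrt{KT})$ is unavoidable for $2\le K\le T$ even with zero floors (Auer et al. 2002).

## 5 Failure of Learning Below the Threshold

**Theorem 5 (Almost all reward is lost).** There are universal constants $t_0,C$ with the following property. Let $t\ge t_0$ and $\varepsilon\in[2^{-t/40},1/2]$. Let $k\ge t$ and $J\ge2tk^{4/t}$ be integers. There is a one-block instance of degree at most $t$, with integer floors,
$$
T\ge2^kJ,\qquad K\le(t/\varepsilon)^C\,Jk\min\{k^2,J\},
$$
and a prior on deterministic rewards $\mu\in\{0,1\}^K$, such that:

1. Every $\mu$ in the support has $\mathrm{OPT}^{\rm int}=\mathrm{OPT}^{\rm frac}\ge(1-\varepsilon)T$.
2. Every policy making at most $T+J$ pulls satisfies, on average over the prior,
$$
\mathbb E\big[V\cdot\mathbf 1\{\text{the final counts are }\sqrt t/2000\text{-fair}\}\big]\le\varepsilon T .
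$$

The smallest admissible $J$ gives
$$
K\le(t/\varepsilon)^{O(1)}(\log_2T)^{1+8/t}. \tag{1}
$$
Part 2 also covers policies that are fair only with high probability. For example, if a policy makes $T$ pulls and its largest shortfall has expectation at most $\varepsilon\sqrt t/2000$, Markov's inequality bounds its expected value by $2\varepsilon T$.

We now describe the instance. Put
$$
v=\sqrt t/2000,\qquad \beta=\lceil5\log_2(t/\varepsilon)\rceil,\qquad D=\lceil t/4\rceil .
$$
Let $m$ be the power of two in $(t/16,t/8]$, and let $\lambda=2^p$ be the power of two in $[36\beta/\varepsilon,72\beta/\varepsilon)$. Note that $v\le\sqrt m/500$. The *excess* of a group under a count vector $x$ is $x(g)-f_g$.

### 5.1 Layers: Forcing an Integer Average

For every $\nu\ge1$ there is a 4-regular bipartite multigraph with $\nu$ vertices on each side and second eigenvalue at most $2\sqrt3$ (Marcus, Spielman, and Srivastava 2018). By the spectral bound on cuts, a set $S$ of at most $\nu$ vertices has at least $(2-\sqrt3)|S|\ge|S|/4$ outgoing edges. Repeat every edge $m/4$ times. The result is $m$-regular, has $n=m\nu$ edges, and satisfies
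$$
|E(S,S^c)|\ge m|S|/16\qquad(|S|\le\nu). \tag{2}
$$

A *layer* of order $\nu$ and integer height $w$ has two arms, $(i,0)$ and $(i,1)$, for each edge $i$. The arms $(i,c)$ form *side $c$*. The whole layer is a group with floor $nw$.

At each vertex $u$, identify the set $E_u$ of incident edges with the columns of an $m\times m$ Hadamard matrix whose first row is constant. For each other row $h$ and each pair of signs $\sigma_0,\sigma_1$, add the group
$$
\{(i,c):\ i\in E_u,\ h_i=\sigma_c\},\qquad\text{with floor }mw/2 .
$$
Giving $w$ pulls to each arm of one side, and none to the other, meets all these floors with equality.

**Lemma 6 (Layer rigidity).** Suppose $x$ is $v$-fair and the layer has excess at most $v\nu$. Then there are integers $z_0,z_1\ge0$ with $z_0+z_1=w$ and
$$
\sum_i|x_{i,c}-z_c|\le n/8\qquad(c=0,1).
$$

### 5.2 Switches: Forcing a Binary Choice

A *switch* consists of layers $\ell=0,\dots,k$, with heights, orders, and edge counts
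$$
w_\ell=2^{k-\ell},\qquad \nu_\ell=\min\{(\lambda+\ell)^2,\,3J\},\qquad n_\ell=m\nu_\ell .
$$
Thus $n_\ell\le n_{\ell+1}\le2n_\ell$.

For each $\ell<k$ and $c\in\{0,1\}$, add a *link group* with floor $n_\ell w_\ell/2$. It consists of any $n_\ell/2$ arms from side $c$ of layer $\ell$, together with any $n_\ell$ arms from side $1-c$ of layer $\ell+1$. Using the same side in all layers meets these floors with equality.

**Lemma 7 (Switch rigidity).** Suppose $x$ is $v$-fair and each layer $\ell$ has excess at most $v\nu_\ell$. Then one side of layer $0$ receives at most $n_0/8$ pulls.

Layer $0$ has floor $2^kn_0$, so this is an exponentially small share of its pulls.

### 5.3 Selectors: Hiding the Reward

A switch still permits enough probes to compare its two sides. We therefore combine $\beta$ switches, so that the candidates far outnumber the probes.

A *panel* is a set of $2^\beta$ arms labeled by $\{0,1\}^\beta$. A *selector* consists of $\beta$ switches and *stages* $r=0,\dots,p$, each made of two panels. Put $W_r=2^rn_0w_0$. Stage $r$ is a group with floor $2W_r$.

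For each panel of stage $r$, each bit $j\le\beta$, and each $c\in\{0,1\}$, add a group with floor $W_r$. It contains the arms of that panel whose $j$th bit is $c$, together with:

- side $1-c$ of layer $0$ of switch $j$, if $r=0$;
- all arms of stage $r-1$ whose $j$th bit is $1-c$, if $r\ge1$.

The *pure schedule* of a label $a$ gives $W_r$ pulls to the arm labeled $a$ in each panel of stage $r$. In switch $j$, it gives $w_\ell$ pulls to each arm on side $a_j$ of layer $\ell$. It pulls no other arm, and it meets every floor of the selector with equality.

We call the layers and stages *cells*. Layer $\ell$ is *overloaded* if its excess is greater than $v\nu_\ell$. A stage is overloaded if its excess is greater than $v\nu_0$.

**Lemma 8 (Few labels can be tried).** If $x$ is $v$-fair and a selector has no overloaded cell, then its pulled panel arms carry at most $Q=1+\beta m\lambda^3$ distinct labels.

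### 5.4 Limiting the Freed Rounds

The instance consists of $J$ disjoint copies of the selector. Its cells partition the arms, and $T$ is the sum of their floors.

A *tier* is the union of the $J$ copies of one cell. There are $\Gamma=p+1+\beta(k+1)$ tiers. Place them at the leaves of a rooted tree of depth at most $D$, with at most $\lceil\Gamma^{1/D}\rceil$ children per node. For each non-root node, including the leaves, the union of its tiers is a group. Its floor is the sum of the floors of its cells.

**Lemma 9 (Few selectors are overloaded).** If $x$ is $v$-fair and has at most $T+J$ pulls, then at most $\varepsilon J/4$ selectors contain an overloaded cell. Moreover, the excesses of any set of cells from one tier sum to at most $3vJ$.

Finally, the prior hides an independent uniform label in each selector. The panel arms with that label pay $1$, and all other arms pay $0$. A planner who knows the labels plays their pure schedules. A learner can try only $Q\ll2^\beta$ labels in most selectors.

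## 6 Consequences for Slack and Reserve

Shihab et al. (2026) require exact fairness from the learner and weaken the comparator instead. Shifting the floors transfers our results to that setting.

**Corollary 10 (The necessary slack is $\Theta(\sqrt t)$).**

1. Suppose each block admits a plan that exceeds every floor by $11\sqrt t$. Then an exactly fair policy has expected regret at most $11\sqrt{KT}$ against the best such plans.
2. For $t,\varepsilon$ as in Theorem 5 and arbitrarily large $T$, there are instances satisfying (1) with the following property. A schedule exceeding every floor by $\lfloor\sqrt t/2000\rfloor$ earns at least $(1-\varepsilon)T$, while no exactly fair policy can guarantee more than $\varepsilon T$.

For $t\ge121$, the comparator in part 1 is at least as strong as that of their one-shot planner. The regret bound has no dependence on the number of blocks.

A different concession is to keep the floors exact and lengthen the block.

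**Corollary 11 (The necessary reserve is nearly $K$).** In a single block, $K$ extra rounds permit exact fairness with regret at most $12\sqrt{KT}$. Conversely, fix $t,\varepsilon$ as in Theorem 5. There are instances with arbitrarily large $T$ and $K=\widetilde O(\sqrt T)$ on which its conclusions hold even with $K/\big((t/\varepsilon)^C\log_2^3T\big)$ extra rounds.

## 7 Conclusion

Discrepancy limits learning under overlapping floors even when it places no limit on planning. A tolerance of order $\sqrt t$ restores the unconstrained minimax rate, and a small constant multiple of that tolerance can leave the learner with almost no reward.

Three questions remain. We do not know whether $v^\star(t)/\sqrt t$ converges, or whether the exponent in (1) can be reduced to $1$ at fixed degree. Our lower bound also concerns the largest shortfall in a run. It does not settle the weaker requirement that each group separately have a small expected shortfall.

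## Appendix A: Notation for the Lower Bound

| Symbol | Meaning |
|---|---|
| $v$ | tolerance, $\sqrt t/2000$ |
| $m$ | order of the Hadamard matrix |
| $k+1$ | layers per switch |
| $w_\ell,\ \nu_\ell,\ n_\ell$ | height, order, and arms per side of layer $\ell$ |
| $\beta$ | switches per selector, and bits per label |
| $p+1$ | stages per selector, with $\lambda=2^p$ |
| $W_r$ | pulls per panel of stage $r$ in a pure schedule |
| $J$ | number of selectors |
| $\Gamma,\ D$ | number of tiers, and depth bound for their tree |
| $Q$ | bound on labels tried, $1+\beta m\lambda^3$ |

We take $t_0$ large enough that, for all admissible parameters,
$$
v\ge1,\qquad p+1\le\beta\le t/6,\qquad Q\le\varepsilon2^\beta/4,\qquad D\lceil\Gamma^{1/D}\rceil\le J. \tag{3}
$$
The first inequality is immediate. The others follow from these estimates, valid for large $t$:

- $\beta\le5\log_2t+t/8+1\le t/6$, and $2^{p+1}<144\beta/\varepsilon\le(t/\varepsilon)^5\le2^\beta$.
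- $4Q/\varepsilon\le72^3\beta^4t/\varepsilon^4\le(t/\varepsilon)^5$, because $\beta=O(\log(t/\varepsilon))$.
- $\Gamma\le\beta(k+2)\le tk$, so $\lceil\Gamma^{1/D}\rceil\le2(tk)^{4/t}\le4k^{4/t}$. Also $D\le t/2$.

## Appendix B: Proofs

### B.1 Proof of Lemma 2

We remove one binary digit at a time.

*Proof.* Suppose first that $x\in2^{-q}\mathbb Z^K$ with $q\ge1$. Since $\sum_ix_i$ is an integer, the number of coordinates with $2^qx_i$ odd is even. Pair these coordinates.

For a pair $(i,i')$, the difference of the group-incidence vectors of $i$ and $i'$ has Euclidean norm at most $\sqrt{2t}$. The theorem of Guo, Fang, and Lu therefore gives signs such that $d=\sum_{(i,i')}\pm(e_i-e_{i'})$ satisfies $|d(g)|\le6\sqrt{\pi t}$ for every group.

Replace $x$ by $x+2^{-q}d$ or $x-2^{-q}d$, choosing one that does not decrease $\langle U,x\rangle$. The new point has the same sum and lies in $2^{-(q-1)}\mathbb Z^K$. It stays in the box $\prod_i[\lfloor x_i\rfloor,\lceil x_i\rceil]$. Iterating gives an integer point, with group error at most
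$$
6\sqrt{\pi t}\sum_{q\ge1}2^{-q}\le11\sqrt t .
$$

For general $x$, intersect its box with the hyperplane of points having the same sum. This polytope has integer vertices, so its dyadic points are dense. Round a sequence of such points converging to $x$. Some integer point occurs infinitely often, and all the required inequalities pass to the limit. ∎

### B.2 Proof of Lemma 3

We compare the indices credited to fractional plans with the indices of the actual pulls.

*Proof.* Fix a block of length $H$. Let $U^\tau$ and $y^\tau$ be the index vector and plan at iteration $\tau$, and let $X^\tau$ be the accumulated plan afterward. Optimality of $y^\tau$ gives
$$
\langle\underline U,y_b^\star\rangle\le\sum_{\tau=1}^H\langle U^\tau,y^\tau/H\rangle. \tag{4}
$$
Fix an arm $i$. Let $\phi(j)$ be its index after $j$ pulls in this block, and put $a=\lfloor X^H_i\rfloor$. Then
$$
U_i^\tau=\phi(a)+\sum_{j=1}^a\big(\phi(j-1)-\phi(j)\big)\mathbf 1\{X_i^{\tau-1}<j\}.
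$$
Each increment $y_i^\tau/H$ is at most one. Hence the increments with $X_i^{\tau-1}<j$ sum to at most $j+1$. Since $\phi$ is nonincreasing, summation by parts yields
$$
\begin{aligned}
\sum_\tau U_i^\tau\,\frac{y_i^\tau}{H}
&\le\phi(a)X_i^H+\sum_{j=1}^a\big(\phi(j-1)-\phi(j)\big)(j+1)\\
&=\sum_{j=0}^{a-1}\phi(j)+\phi(a)(X_i^H-a)+\phi(0)-\phi(a)\\
&\le\sum_{j=0}^{n_i-1}\phi(j)+\phi(a)(X_i^H-n_i)+\phi(0)-\phi(n_i).
\end{aligned}
$$
The last step uses $n_i\in\{a,a+1\}$.

Sum over arms. The terms $\phi(a)(X_i^H-n_i)$ have nonpositive sum, by the choice of $n$ in step 3. Now sum over blocks. The terms $\phi(0)-\phi(n_i)$ telescope to at most one per arm. Together with (4), this proves the lemma. ∎

### B.3 Proof of Theorem 4

We combine Lemma 3 with the standard estimates for the MOSS index.

*Proof.* In each block $X\in P_b$. By Lemma 2, the block has exactly $H_b$ pulls and is $11\sqrt t$-fair. If $T<K$, the regret is at most $T\le\sqrt{KT}$, so assume $s\ge1$.

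*Underestimation.* Suppose $\underline U_i<\mu_i-\delta$ with $\delta>0$. Then for some $r\ge0$ and some $j\in(2^{r-1},2^r]$,
$$
j(\mu_i-\widehat\mu_{i,j})\ge\sqrt{2^{r-1}\log_+(s/2^r)}+2^{r-1}\delta .
$$
Hoeffding's maximal inequality gives
$$
\mathbb P(\underline U_i<\mu_i-\delta)\le\sum_{r\ge0}\frac{2^r}{s}e^{-2^{r-1}\delta^2}\le\frac4{s\delta^2}.
$$
Integrating the minimum of this bound and $1$ shows that $\mathbb E(\mu_i-\underline U_i)_+\le4/\sqrt s$.

*Overestimation.* Set $\delta=1/\sqrt s$. By Hoeffding's inequality,
$$
\begin{aligned}
\mathbb E\sum_{j\ge1}(U_i(j)-\mu_i-\delta)_+
&\le\int_0^s\sqrt{\frac{\log(s/u)}u}\,du+\sum_{j\ge1}\int_\delta^\infty e^{-2ju^2}du\\
&\le\sqrt{2\pi s}+\sqrt s/2 .
\end{aligned}
$$

*Assembling.* Let $y_b^\star$ be optimal fractional plans and put $Y=\sum_by_b^\star$. This vector is deterministic and has sum $T$. Lemma 3 gives
$$
\mathrm{OPT}^{\rm frac}-V\le\sum_iY_i(\mu_i-\underline U_i)_++2K+\delta T+\sum_i\sum_{j\ge1}(U_i(j)-\mu_i-\delta)_+ .
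$$
The expectation is at most $(4+1+\sqrt{2\pi}+\tfrac12)\sqrt{KT}+2K\le11\sqrt{KT}$. ∎

### B.4 Proof of Lemma 6

The Hadamard groups make the counts nearly constant at each vertex, and expansion makes these constants agree.

*Proof.* Let $e$ be the excess of the layer. Put $e_u=\sum_{i\in E_u}(x_{i,0}+x_{i,1}-w)$, so that $\sum_ue_u=2e$. Let $x_u^c\in\mathbb Z^m$ list the side-$c$ counts on $E_u$.

Each nonconstant row $h$ is balanced. The group defined by $u,h,\sigma_0,\sigma_1$ has excess
$$
\tfrac12\big(e_u+\sigma_0\langle h,x_u^0\rangle+\sigma_1\langle h,x_u^1\rangle\big)\ge-v .
$$
This holds for all signs, so $|\langle h,x_u^c\rangle|\le e_u+2v$ for both values of $c$.

Fix $c$, and let $\phi_u$ be the mean of the entries of $x_u^c$. Orthogonality of the rows gives
$$
m\|x_u^c-\phi_u\mathbf 1\|_2^2=\sum_{h\text{ nonconstant}}\langle h,x_u^c\rangle^2\le m(e_u+2v)^2 .
$$
Apply Cauchy–Schwarz and sum over the $2\nu$ vertices:
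$$
Z:=\sum_u\|x_u^c-\phi_u\mathbf 1\|_1\le\sqrt m\,(2e+4v\nu)\le6v\nu\sqrt m .
$$

Let $\theta$ be a median of the numbers $\phi_u$. The sets $\{\phi>\xi\}$ for $\xi>\theta$, and $\{\phi<\xi\}$ for $\xi<\theta$, have at most $\nu$ vertices. Integrating (2) over $\xi$ gives
$$
\frac m{16}\sum_u|\phi_u-\theta|\le\sum_{\text{edges }uu'}|\phi_u-\phi_{u'}|\le Z .
$$
The second inequality is the triangle inequality through the count on each edge. Consequently
$$
2\sum_i|x_{i,c}-\theta|\le Z+m\sum_u|\phi_u-\theta|\le17Z .
$$

Let $z_c\ge0$ be an integer median of the counts $x_{i,c}$. A median minimizes total absolute deviation, so
$$
\sum_i|x_{i,c}-z_c|\le51v\nu\sqrt m\le51n/500<n/8 .
$$
Finally, $-v\le e\le v\nu$, so $n|z_0+z_1-w|\le|e|+n/4<n$. Integrality forces $z_0+z_1=w$. ∎

### B.5 Proof of Lemma 7

Rounding to integers at each layer prevents errors from accumulating along the switch.

*Proof.* Let $z_{\ell,c}$ be the integers from Lemma 6. The link group for $(\ell,c)$ gives
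$$
\frac{n_\ell}2\big(z_{\ell,c}+2z_{\ell+1,1-c}-w_\ell\big)\ge-v-\frac{n_\ell+n_{\ell+1}}8>-\frac{n_\ell}2 .
$$
Here we used $n_{\ell+1}\le2n_\ell$ and $v<n_\ell/8$. The expression in parentheses is an integer greater than $-1$. Therefore
$$
z_{\ell,c}\ge w_\ell-2z_{\ell+1,1-c}=2z_{\ell+1,c}.
$$
Since $w_k=1$, some side $c$ has $z_{k,c}=1$. For that side, $z_{0,c}\ge2^k=w_0$, and hence $z_{0,1-c}=0$. By Lemma 6, side $1-c$ of layer $0$ has at most $n_0/8$ pulls. ∎

### B.6 Proof of Lemma 8

Each switch fixes one bit of almost all panel pulls.

*Proof.* By Lemma 7, there is a label $a$ such that, for every $j$, side $1-a_j$ of layer $0$ of switch $j$ has at most $n_0/8$ pulls. Fix $j$ and call this count $o_{-1}$. For $r\ge0$, let $o_r$ count the pulls in stage $r$ whose $j$th bit differs from $a_j$.

The groups with $c=a_j$ show that each panel of stage $r$ has at least $W_r-v-o_{r-1}$ pulls whose $j$th bit is $a_j$. The stage has at most $2W_r+v\nu_0$ pulls in total. Thus
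$$
o_r\le2o_{r-1}+2v+v\nu_0\le2o_{r-1}+n_0/8 .
$$
Induction gives $o_r+n_0/8\le2^{r-1}n_0$. Therefore
$$
\sum_{r=0}^po_r\le\lambda n_0\le m\lambda^3 .
$$
Every label other than $a$ differs from $a$ in some bit. So at most $\beta m\lambda^3$ panel pulls have a label other than $a$. ∎

### B.7 Proof of Lemma 9

The tree bounds the excess of a tier, and Markov's inequality bounds the number of overloaded cells in it.

*Proof.* The complement of a tier is the disjoint union of the groups at the siblings of the nodes on its path to the root. By (3), there are at most $J$ such groups. Each has excess at least $-v$. Since there are at most $T+J$ pulls, the tier has excess at most $J+vJ\le2vJ$.

Let $e_1,\dots,e_J$ be the excesses of its cells. The numbers $e_i+v$ are nonnegative and sum to at most $3vJ$. This proves the second assertion. It also shows that fewer than $3J/\nu$ of these cells have excess greater than $v\nu$. When $\nu=3J$, there are none.

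A tier of layers with index $\ell$ therefore has at most $3J/(\lambda+\ell)^2$ overloaded cells. A tier of stages has at most $3J/\lambda^2$. Since $p+1\le\lambda$, the total is at most
$$
3J\Big(\frac{p+1}{\lambda^2}+\beta\sum_{\ell\ge0}\frac1{(\lambda+\ell)^2}\Big)\le\frac{3J(1+2\beta)}\lambda\le\frac{\varepsilon J}4 .
$$
∎

### B.8 Proof of Theorem 5

We check the size of the instance, compute its optimum, and bound the chance of finding a hidden label.

*Proof.* *Degree.* A layer arm lies in $4(m-1)$ Hadamard groups, one cell, and at most $D$ tree groups. It also lies in at most three groups connecting it to neighboring layers or panels. A panel arm lies in at most $3\beta$ bit groups, one cell, and at most $D$ tree groups. By (3) and $m\le t/8$, both totals are at most $t$.

*Size.* We have $T\ge JW_0\ge2^kJ$ and
$$
K=J\Big(2(p+1)2^\beta+2\beta m\sum_{\ell=0}^k\nu_\ell\Big).
$$
The quantities $2^\beta$, $m$, and $\lambda$ are bounded by fixed powers of $t/\varepsilon$. Also $\nu_\ell\le\min\{\lambda^2(k+1)^2,3J\}$. This gives the stated bound on $K$.

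*The optimum.* The floors of the stages in one selector sum to
$$
\Pi=\sum_{r=0}^p2W_r\ge2\lambda W_0 .
$$
The floors of its layers sum to
$$
\beta\sum_\ell n_\ell w_\ell\le\beta W_0\sum_{\ell\ge0}(\ell+1)^22^{-\ell}=12\beta W_0\le\varepsilon\Pi .
$$
Hence $(1-\varepsilon)T\le J\Pi\le T$.

The cells partition the arms and their floors sum to $T$. Every fractional plan therefore gives exactly $J\Pi$ pulls to the stages, and earns at most $J\Pi$. The pure schedules of the hidden labels meet all floors, including those of the tree, and earn $J\Pi$. This proves part 1.

*Finding a label.* In each selector, order the labels by the first time one of their panel arms is pulled. Call the selector *lucky* if its hidden label is among the first $Q$ labels tried.

Fix a selector. Condition on the policy's internal randomness and on all other hidden labels. Run the policy with all rewards of this selector set to zero, and record its first $Q$ labels, or all of them if there are fewer. The true run agrees with this run until the hidden label is pulled. So the selector is lucky only if its hidden label belongs to the recorded list, which is independent of that label. By (3), this has probability at most $Q/2^\beta\le\varepsilon/4$.

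*The learner's value.* Suppose the final counts are $v$-fair. By Lemma 8, a selector earns nothing unless it is lucky or contains an overloaded cell. Let $L$ be the number of lucky selectors. Lemma 9 shows that at most $L+\varepsilon J/4$ selectors earn anything. It also bounds their total excess by $3vJ$ in each of the $p+1$ tiers of stages. Therefore
$$
V\le(L+\varepsilon J/4)\,\Pi+3vJ(p+1).
$$
Since $k\ge t$, we have $\varepsilon W_0\ge\varepsilon2^km\ge6v$. It follows that $3v(p+1)\le3v\lambda\le\varepsilon\Pi/4$. Using $\mathbb EL\le\varepsilon J/4$, we conclude that
$$
\mathbb E\big[V\cdot\mathbf 1\{v\text{-fair}\}\big]\le\tfrac34\varepsilon J\Pi\le\varepsilon T .
$$
∎

### B.9 Proof of Theorem 1

We apply the two main bounds at fixed degree.

*Proof.* Theorem 4 gives the upper bound. For the lower bound, use Theorem 5 with $\varepsilon=1/4$ and $J=\lceil2tk^{4/t}\rceil$, and let $k\to\infty$. Since $k\le\log_2T$, the instances satisfy (1). Every $\sqrt t/2000$-fair policy has regret at least $T/2$ for some reward vector. On these instances, $AK^AT^{1-\gamma}=o(T)$ for all fixed $A,\gamma>0$. ∎

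### B.10 Proofs of Corollaries 10 and 11

Both follow by changing the floors or the final rounding.

*Proof of Corollary 10.* For part 1, run Paced-MOSS with every floor raised by $11\sqrt t$. For part 2, take the instances of Theorem 5 with the smallest admissible $J$, and lower every floor by $\lfloor v\rfloor$. The pure schedules now exceed every floor by that amount. Any exactly fair policy for the lowered floors is $v$-fair for the original ones. ∎

*Proof of Corollary 11.* In step 3 of Paced-MOSS, take $n=\lceil X\rceil$. This meets all floors and uses at most $K$ extra rounds. The indices are nonnegative, so $\langle U,n\rangle\ge\langle U,X\rangle$ and Lemma 3 still holds. In the proof of Theorem 4, only the term $\delta T$ changes. It becomes $\delta(T+K)\le2\sqrt{KT}$, which gives the bound $12\sqrt{KT}$.

For the converse, apply Theorem 5 with $J=2^k$. Then $J\le\sqrt T$ and $K\le(t/\varepsilon)^CJ\log_2^3T$. Thus $K=\widetilde O(\sqrt T)$, and the $J$ extra rounds allowed by that theorem are at least the stated number. ∎
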